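\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\intr}{\mathit{int}}
\newcommand{\Int}{\mathop{\mathit{Int}}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\EL}{\mathit{EL}_{\intr}}
\newcommand{\PAL}{\mathit{PAL}_{\intr}}
\newcommand{\APAL}{\mathit{APAL}_{\intr}}
\newcommand{\br}[1]{[\![#1]\!]}

\title{A short completeness proof for arbitrary announcements\\ on topological spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of van Ditmarsch, Knight and \"Ozg\"un that their infinitary axiomatization $\APAL$ of multi-agent topological arbitrary announcement logic is complete. We label points by maximally consistent theories and update the labels together with the model. The Truth Lemma then follows by structural induction, with no complexity measure and no subinduction. The same proof covers the fragments $\EL$ and $\PAL$. Our countermodels are Alexandrov, and on Alexandrov models $\APAL$ is also sound. An appendix, not needed for completeness, shows that with at least two agents and infinitely many variables it is not sound on all topological models.
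\end{abstract}

\section{Introduction}

In \cite{MP}, Moss and Parikh evaluate formulas at a point together with a set containing it, and model the effort of acquiring knowledge by shrinking that set. Bjorndahl \cite{Bj} treats public announcements on topological spaces in the same spirit. Announcing $\phi$ restricts attention to the interior of the truth set of $\phi$, and a formula $\intr(\phi)$ expresses that the announcement can be made. On Kripke models, Balbiani et al.\ \cite{B6} study a modality $\Box$ that quantifies over announcements. Van Ditmarsch, Knight and \"Ozg\"un \cite{DKO} combine these ideas in a multi-agent logic with language
\[
\phi ::= p \mid \neg\phi \mid \phi\wedge\phi \mid K_i\phi \mid \intr(\phi) \mid [\phi]\phi \mid \Box\phi .
\]
Their main theorem is that an axiomatization $\APAL$, with one infinitary rule, is complete with respect to a class of structures called topo-models.

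The difficulty lies in the Truth Lemma. To evaluate $[\alpha]\phi$ in the canonical model one must evaluate $\phi$ in a restriction of that model, about which the usual induction hypothesis says nothing. The simplest earlier remedy we know of is due to Balbiani and van Ditmarsch \cite{BD}, and is followed in \cite{DKO}. It rewrites $[\alpha]\phi$ according to the form of $\phi$. Since rewriting does not produce subformulas, the induction runs along a specially designed order that combines a weighted size with $\Box$-depth. In \cite{DKO} it has fourteen cases.

We change the induction hypothesis instead. Attach a maximally consistent theory to each point of a model, and call this a \emph{labelling} if it respects the semantic clauses for variables, $K_i$ and $\intr$. When $\alpha$ is announced, replace each surviving label $x$ by $\{\phi \mid [\alpha]\phi\in x\}$. The reduction axioms say that the result is a labelling of the updated model. We can therefore prove, for all labellings at once, that membership in the label is the same as truth. The case $[\alpha]\phi$ uses only the hypotheses for $\alpha$ and $\phi$, whatever the form of $\phi$.

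This proves the completeness theorem of \cite{DKO} in full, with Alexandrov countermodels. Soundness is a separate assertion of \cite{DKO}. We prove it for Alexandrov topo-models. With at least two agents and infinitely many variables, it fails for the class of all topo-models.

Section~\ref{sec:logic} recalls the logic and Section~\ref{sec:ax} its axiomatization. Section~\ref{sec:comp} contains the entire completeness proof. We then discuss related proofs and the sources of our ingredients (Section~\ref{sec:other}) and conclude. The counterexample to unrestricted soundness is in Appendix~\ref{app}.

\section{The logic $\APAL$}\label{sec:logic}

The logic defined in this section is that of \cite{DKO}. As there, we fix a countable set $\Prop$ of variables and a finite non-empty set $\cA$ of agents.

\subsection{Syntax}

The language $\cL_{\APAL}$ is given by the grammar above, with $p\in\Prop$ and $i\in\cA$. Its $\Box$-free formulas form $\cL_{\PAL}$, and those that also contain no announcements form $\cL_{\EL}$. The other Boolean connectives, $\top$ and $\bot$ are the usual abbreviations. We write $\hat K_i$, $\langle\alpha\rangle$ and $\Diamond$ for the duals of $K_i$, $[\alpha]$ and $\Box$.

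\begin{definition}
\emph{Necessity forms} \cite{Go} are generated by
\[
\xi(\sharp) ::= \sharp \mid \phi\to\xi(\sharp) \mid K_i\xi(\sharp) \mid \intr(\xi(\sharp)) \mid [\phi]\xi(\sharp),
\]
where $\phi\in\cL_{\APAL}$. Putting $\chi$ in place of $\sharp$ gives the formula $\xi(\chi)$.
\end{definition}

\subsection{Structures}

We write $\Int A$ for the interior of a set $A$. A space is \emph{Alexandrov} if each point has a least open neighbourhood. In such a space $\Int$ commutes with arbitrary intersections.

\begin{definition}\label{def:model}
A \emph{neighbourhood function} on a non-empty topological space $(X,\tau)$ is a partial map $\theta:X\rightharpoonup(\cA\to\tau)$ such that, for $x\in\Dom(\theta)$ and $i\in\cA$,
\[
x\in\theta(x)(i)\subseteq\Dom(\theta),\qquad\text{and}\qquad
\theta(y)(i)=\theta(x)(i)\ \text{ for all } y\in\theta(x)(i).
\]
For $U\in\tau$, the restriction $\theta|_U$ has domain $\Dom(\theta)\cap U$ and values $\theta(x)(i)\cap U$. A \emph{topo-model} $(X,\tau,\Phi,V)$ consists of such a space, a set $\Phi$ of neighbourhood functions closed under these restrictions, and a valuation $V:\Prop\to\mathcal P(X)$.
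\end{definition}

Note that $\Dom(\theta)$ is open and that restrictions are again neighbourhood functions.

\subsection{Semantics}

\begin{definition}
Let $\theta\in\Phi$ and $D=\Dom(\theta)$. The truth sets $\br{\phi}^\theta\subseteq D$ are defined by
\begin{align*}
\br{p}^\theta&=D\cap V(p), &
\br{K_i\phi}^\theta&=\{x\in D\mid\theta(x)(i)\subseteq\br{\phi}^\theta\},\\
\br{\neg\phi}^\theta&=D\setminus\br{\phi}^\theta, &
\br{\intr(\phi)}^\theta&=\Int\br{\phi}^\theta,\\
\br{\phi\wedge\chi}^\theta&=\br{\phi}^\theta\cap\br{\chi}^\theta, &
\br{\Box\phi}^\theta&=\textstyle\bigcap_{\psi\in\cL_{\PAL}}\br{[\psi]\phi}^\theta,
\end{align*}
and
\begin{equation}\label{eq:sem}
\br{[\alpha]\phi}^\theta=(D\setminus U)\cup\br{\phi}^{\theta|_U},\qquad\text{where } U=\Int\br{\alpha}^\theta .
\end{equation}
We write $(x,\theta)\models\phi$ for $x\in\br{\phi}^\theta$. A formula is \emph{valid} in a topo-model if it holds at all $(x,\theta)$ with $\theta\in\Phi$ and $x\in\Dom(\theta)$.
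\end{definition}

\section{Axiomatization}\label{sec:ax}

Table~\ref{tab} lists the axioms and rules of $\APAL$.\footnote{In \cite{DKO}, ($K$-5) is printed with an extra negation before the last $\phi$. We use the intended axiom, since the printed one is inconsistent with the others (take $\phi=\bot$).} The system $\PAL$, in the language $\cL_{\PAL}$, omits (R7) and (DR5). The system $\EL$, in the language $\cL_{\EL}$, also omits (R1)--(R6) and (DR4). The \emph{theorems} of a system form the least set that contains its axioms and is closed under its rules.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
(P) & all instances of propositional tautologies\\
($K$-K) & $K_i(\phi\to\chi)\to(K_i\phi\to K_i\chi)$\\
($K$-T) & $K_i\phi\to\phi$\\
($K$-4) & $K_i\phi\to K_iK_i\phi$\\
($K$-5) & $\neg K_i\phi\to K_i\neg K_i\phi$\\
($\intr$-K) & $\intr(\phi\to\chi)\to(\intr(\phi)\to\intr(\chi))$\\
($\intr$-T) & $\intr(\phi)\to\phi$\\
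($\intr$-4) & $\intr(\phi)\to\intr(\intr(\phi))$\\
($K_{\intr}$) & $K_i\phi\to\intr(\phi)$\\[.5ex]
(R1) & $[\alpha]p\leftrightarrow(\intr(\alpha)\to p)$\\
(R2) & $[\alpha]\neg\phi\leftrightarrow(\intr(\alpha)\to\neg[\alpha]\phi)$\\
(R3) & $[\alpha](\phi\wedge\chi)\leftrightarrow([\alpha]\phi\wedge[\alpha]\chi)$\\
(R4) & $[\alpha]\intr(\phi)\leftrightarrow(\intr(\alpha)\to\intr([\alpha]\phi))$\\
(R5) & $[\alpha]K_i\phi\leftrightarrow(\intr(\alpha)\to K_i[\alpha]\phi)$\\
(R6) & $[\alpha][\beta]\chi\leftrightarrow[\neg[\alpha]\neg\intr(\beta)]\chi$\\
(R7) & $\Box\phi\to[\psi]\phi$, for $\psi\in\cL_{\PAL}$\\[.5ex]
(DR1) & from $\phi$ and $\phi\to\chi$, infer $\chi$\\
(DR2) & from $\phi$, infer $K_i\phi$\\
(DR3) & from $\phi$, infer $\intr(\phi)$\\
(DR4) & from $\phi$, infer $[\alpha]\phi$\\
(DR5) & from $\xi([\psi]\chi)$ for all $\psi\in\cL_{\PAL}$, infer $\xi(\Box\chi)$
\end{tabular}
\caption{The axiomatization $\APAL$}\label{tab}
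\end{table}

The next proposition is not used in the completeness proof.

\begin{proposition}\label{prop:sound}
$\EL$ and $\PAL$ are sound on all topo-models, and $\APAL$ is sound on Alexandrov topo-models.
\end{proposition}

\begin{proof}
The axioms for $K_i$ and $\intr$ hold because the sets $\theta(x)(i)$ partition the open set $D=\Dom(\theta)$ into open sets. Let $U=\Int\br{\alpha}^\theta$. Outside $U$, both sides of (R1)--(R5) are true. Inside the open set $U$ they agree by \eqref{eq:sem}. The formula $\neg[\alpha]\neg\intr(\beta)$ defines the open set $W=\Int\br{\beta}^{\theta|_U}$, so both sides of (R6) define $(D\setminus W)\cup\br{\chi}^{\theta|_W}$. Axiom (R7) and rules (DR1)--(DR3) are immediate, and (DR4) uses that $\Phi$ is closed under restriction.

On an Alexandrov space, each constructor of necessity forms commutes with intersections of non-empty families. Induction on $\xi$ therefore gives $\br{\xi(\Box\chi)}^\theta=\bigcap_\psi\br{\xi([\psi]\chi)}^\theta$ for all $\theta$, so (DR5) preserves validity.
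\end{proof}

\section{Completeness}\label{sec:comp}

We write the proof for $\APAL$. For $\PAL$ or $\EL$, read ``formula'' and ``theorem'' in that system, and skip what concerns the absent operators and rules.

\subsection{Theories}

\begin{definition}
A \emph{theory} is a set of formulas that contains all theorems and is closed under (DR1) and (DR5). It is \emph{consistent} if it omits $\bot$. It is \emph{maximally consistent}, or briefly \emph{maximal}, if it contains exactly one of $\phi$ and $\neg\phi$ for each $\phi$.
\end{definition}

By (P) and (DR1), membership in a maximal theory respects the Boolean connectives. For an operation $M$ on formulas, put $M^{-1}T=\{\phi\mid M\phi\in T\}$.

\begin{lemma}\label{lem:pre}
Let $M$ be $K_i$, or $\intr$, or $\phi\mapsto(\gamma\to\phi)$ for a fixed $\gamma$. If $T$ is a theory, so is $M^{-1}T$.
\end{lemma}

\begin{proof}
$M$ takes theorems to theorems, $M(\phi\to\chi)\to(M\phi\to M\chi)$ is a theorem, and $M$ takes necessity forms to necessity forms. These facts give the three requirements in turn.
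\end{proof}

In the last case we write $T+\gamma$ for $M^{-1}T$. By propositional reasoning it includes $T\cup\{\gamma\}$, and $T+\neg\pi$ is consistent whenever $\pi\notin T$.

\begin{lemma}[Lindenbaum's Lemma]\label{lem:lind}
If $T$ is a theory and $\phi\notin T$, then some maximal theory includes $T$ and omits $\phi$.
\end{lemma}

\begin{proof}
Enumerate as $(P_n,\chi_n)$, $n\in\omega$, all pairs $(\{\chi\},\chi)$ and all instances of (DR5), the latter written as (set of premises, conclusion). Any theory that includes $P_n$ contains $\chi_n$. Let $T_0=T+\neg\phi$. If $\chi_n\in T_n$, let $T_{n+1}=T_n$. Otherwise choose $\pi\in P_n\setminus T_n$ and let $T_{n+1}=T_n+\neg\pi$.

The union $x$ of this chain of consistent theories is closed under (DR1) and omits $\bot$, so it never contains both a formula and its negation. In particular $\phi\notin x$. For every $n$, it contains $\chi_n$ or the negation of a member of $P_n$. For the pairs $(\{\chi\},\chi)$ this gives maximality, and for the others it gives closure under (DR5).
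\end{proof}

\begin{lemma}\label{lem:theory}
Let $x$ be a maximal theory, $\alpha$ a formula, and $x^\alpha=\{\phi\mid[\alpha]\phi\in x\}$.
\begin{enumerate}
\item If $\intr(\alpha)\in x$, then $x^\alpha$ is a maximal theory.
\item If $\intr(\alpha)\notin x$, then $x^\alpha$ contains every formula.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By (R2) and (R3), membership in $x^\alpha$ respects $\neg$ and $\wedge$. This gives maximality and closure under (DR1). The set contains all theorems by (DR4). It is closed under (DR5) because $[\alpha]\xi(\sharp)$ is a necessity form whenever $\xi(\sharp)$ is.

(2) We show $[\alpha]\phi\in x$ by induction on $\phi$, for all $\alpha$ with $\intr(\alpha)\notin x$. Axioms (R1), (R2), (R4) and (R5) settle their cases outright, and (R3) handles conjunction. Suppose the claim holds for $\chi$. Let $\beta$ be any formula and $\delta=\neg[\alpha]\neg\intr(\beta)$. By (R2), $\delta\notin x$, so $\intr(\delta)\notin x$ by ($\intr$-T). Hence $[\delta]\chi\in x$, and $[\alpha][\beta]\chi\in x$ by (R6). Since $\beta$ was arbitrary, (DR5) also gives $[\alpha]\Box\chi\in x$.
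\end{proof}

\subsection{Labellings and the Truth Lemma}

In this subsection $(X,\tau,\Phi,V)$ is any topo-model.

\begin{definition}
Let $\theta\in\Phi$ and $D=\Dom(\theta)$. Let $\ell$ assign a maximal theory to each point of $D$, and put $|\phi|_\ell=\{x\in D\mid\phi\in\ell(x)\}$. We call $\ell$ a \emph{labelling} of $\theta$ if, for all $p$, $i$ and $\phi$,
\begin{itemize}
\item[(L1)] $|p|_\ell=D\cap V(p)$,
\item[(L2)] $|K_i\phi|_\ell=\{x\in D\mid\theta(x)(i)\subseteq|\phi|_\ell\}$,
\item[(L3)] $|\intr(\phi)|_\ell=\Int|\phi|_\ell$.
\end{itemize}
\end{definition}

\begin{lemma}[Update Lemma]\label{lem:update}
Let $\ell$ be a labelling of $\theta$, let $\alpha$ be a formula, and let $U=\Int|\alpha|_\ell$. Then $\ell^\alpha(x)=\ell(x)^\alpha$, for $x\in U$, defines a labelling of $\theta|_U$. Moreover, for all $\phi$,
\begin{equation}\label{eq:lab}
|[\alpha]\phi|_\ell=(D\setminus U)\cup|\phi|_{\ell^\alpha}.
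\end{equation}
\end{lemma}

\begin{proof}
By (L3), $U=|\intr(\alpha)|_\ell$. So Lemma~\ref{lem:theory} shows that the values of $\ell^\alpha$ are maximal theories and that \eqref{eq:lab} holds. Let $x\in U$. By (R1), $\ell^\alpha(x)$ and $\ell(x)$ contain the same variables, which gives (L1). For (L2) and (L3) we have
\[
\begin{array}{lclclcl}
K_i\phi\in\ell^\alpha(x) &\text{iff}& K_i[\alpha]\phi\in\ell(x)
 &\text{iff}& \theta(x)(i)\subseteq|[\alpha]\phi|_\ell
 &\text{iff}& \theta(x)(i)\cap U\subseteq|\phi|_{\ell^\alpha},\\[.5ex]
\intr(\phi)\in\ell^\alpha(x) &\text{iff}& \intr([\alpha]\phi)\in\ell(x)
 &\text{iff}& x\in\Int|[\alpha]\phi|_\ell
 &\text{iff}& x\in\Int|\phi|_{\ell^\alpha}.
\end{array}
\]
The first steps are (R5) and (R4). The second steps hold because $\ell$ is a labelling. The third steps follow from \eqref{eq:lab}, as $U$ is an open neighbourhood of $x$.
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem:truth}
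For every formula $\phi$, every $\theta\in\Phi$ and every labelling $\ell$ of $\theta$, we have $|\phi|_\ell=\br{\phi}^\theta$.
\end{lemma}

\begin{proof}
Call $\phi$ \emph{good} if the equality holds for all $\theta$ and $\ell$. Variables are good by (L1). Goodness is preserved by $\neg$ and $\wedge$ because labels are maximal theories, and by $K_i$ and $\intr$ because of (L2) and (L3).

\textbf{Case} $[\alpha]\phi$, with $\alpha$ and $\phi$ good. Since $\alpha$ is good, the sets $U$ in \eqref{eq:sem} and \eqref{eq:lab} coincide. Since $\phi$ is good and $\ell^\alpha$ is a labelling of $\theta|_U$, we have $|\phi|_{\ell^\alpha}=\br{\phi}^{\theta|_U}$. So \eqref{eq:sem} and \eqref{eq:lab} have the same right-hand side.

At this point we know that every $\Box$-free formula is good.

\textbf{Case} $\Box\phi$, with $\phi$ good. By the previous case, $[\psi]\phi$ is good for every $\psi\in\cL_{\PAL}$. Labels contain (R7) and are closed under (DR5), so
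\[
|\Box\phi|_\ell=\bigcap_{\psi\in\cL_{\PAL}}|[\psi]\phi|_\ell
=\bigcap_{\psi\in\cL_{\PAL}}\br{[\psi]\phi}^\theta=\br{\Box\phi}^\theta .
\]
Thus every connective preserves goodness, and all formulas are good.
\end{proof}

\subsection{Completeness of $\EL$, $\PAL$ and $\APAL$}

It remains to exhibit one labelling in which every maximal theory occurs.

\begin{theorem}\label{thm:main}
$\EL$, $\PAL$ and $\APAL$ are complete with respect to the class of all topo-models. More strongly, if $T$ is a theory of one of these systems and $\phi\notin T$ is a formula of its language, then some $(x,\theta)$ in an Alexandrov topo-model satisfies $T$ and falsifies $\phi$.
\end{theorem}

\begin{proof}
Let $X$ be the set of maximal theories. By Lemma~\ref{lem:lind}, some $x_0\in X$ includes $T$ and omits $\phi$. For $M=K_i$ or $M=\intr$, let $R_M(x)=\{y\in X\mid M^{-1}x\subseteq y\}$. By Lemmas~\ref{lem:pre} and~\ref{lem:lind},
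\begin{equation}\label{eq:ex}
M\chi\in x\quad\text{iff}\quad\chi\in y\text{ for all }y\in R_M(x).
\end{equation}
The T axioms give $x\in R_M(x)$. If $y\in R_M(x)$, the 4 axioms give $M^{-1}x\subseteq M^{-1}y$, and hence $R_M(y)\subseteq R_M(x)$. For $M=K_i$, axiom ($K$-5) makes both inclusions equalities. Finally, ($K_{\intr}$) gives $R_{\intr}(x)\subseteq R_{K_i}(x)$.

Declare $U\subseteq X$ open if $R_{\intr}(x)\subseteq U$ for all $x\in U$. This defines a topology in which $R_{\intr}(x)$ is the least open neighbourhood of $x$ and every $R_{K_i}(x)$ is open. So $\theta(x)(i)=R_{K_i}(x)$ is a neighbourhood function. Let $\Phi$ consist of its restrictions to open sets, and let $V(p)=\{x\mid p\in x\}$.

By \eqref{eq:ex}, the identity map on $X$ is a labelling of $\theta$. By Lemma~\ref{lem:truth}, $(x_0,\theta)$ satisfies exactly the members of $x_0$, as required. Completeness is the case in which $T$ is the set of theorems.
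\end{proof}

\section{Comparison to other work}\label{sec:other}

The completeness theorem is due to van Ditmarsch, Knight and \"Ozg\"un. Our comparisons refer to \cite{DKO}; an expanded version, which also treats $S4$ knowledge, is \cite{DKOj}. The proof in \cite{DKO} uses two numerical measures, three orders and two lemmas about them, followed by the fourteen-case Truth Lemma. Its $\intr$ case analyses finite intersections of subbasic open sets. It treats $\PAL$ by a separate reduction with a further measure, and it quotes Lindenbaum's Lemma. Here Lemmas~\ref{lem:theory} and~\ref{lem:update} replace the measures, the subinduction and the reduction. The standard topology of the canonical $S4$ preorder lets the single equivalence \eqref{eq:ex} serve for both $K_i$ and $\intr$.

Theories, and Lemmas~\ref{lem:pre} and~\ref{lem:lind}, are standard tools from \cite{Go,B6}, reproved here. The original Truth Lemma for arbitrary announcements \cite{B6} carries along finite sequences of announcements. As explained in \cite{BD}, it presupposed that the announced formulas are true, which the induction had not established. The repair \cite{Ba} uses a measure that includes the sequence. Lemma~\ref{lem:update} avoids this problem because it does not mention truth: even the domain of $\ell^\alpha$ is defined from the labels.

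The closest work is that of Balbiani and van Ditmarsch \cite{BD}. Their Lemmas 8 and 10 show, in the Kripke setting, that the update of a maximal theory by one of its members is maximal, and that this update commutes with $K_i^{-1}$. These are the counterparts of Lemma~\ref{lem:theory}(1) and of the $K_i$ line in Lemma~\ref{lem:update}. Their Truth Lemma, however, concerns the canonical model alone, and is proved in thirteen cases along an order built from size and $\Box$-depth.

For public announcement logic without $\Box$, Wang and Cao \cite{WC} avoid reduction by treating announcements as transitions between maximally consistent sets, with a detour through an auxiliary semantics. Our use of $x\mapsto x^\alpha$ is in their spirit. Labelling points by sets of formulas goes back to Hintikka's model systems \cite{Hi}. What we add is the closure of labellings under update, and the resulting Truth Lemma for all labellings at once.

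Baltag, \"Ozg\"un and Vargas Sandoval \cite{BOV} give a direct canonical model proof for topological announcements with the effort modality. Their logic has a single agent and different axioms.

\section{Conclusions}

Completeness of $\APAL$ follows from an ordinary canonical model and the fact that announcements turn labellings into labellings. The proof also shows what each reduction axiom does. Axioms (R2) and (R3) keep labels maximal, while (R1), (R4) and (R5) preserve the labelling conditions. Axiom (R6) is used only in Lemma~\ref{lem:theory}(2), so the system stays complete if it is replaced by $\neg\intr(\alpha)\to[\alpha]\phi$.

By Proposition~\ref{prop:sound} and Theorem~\ref{thm:main}, $\APAL$ is exactly the logic of Alexandrov topo-models. We leave open how to axiomatize the validities of all topo-models when there are several agents.

\appendix
\section{The rule (DR5) on arbitrary spaces}\label{app}

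In \cite{DKO}, $\APAL$ is also stated to be sound on all topo-models. We show that this fails, so the hypothesis on the space in Proposition~\ref{prop:sound} cannot simply be dropped. Nothing in Section~\ref{sec:comp} depends on this appendix.

Assume there are two distinct agents $1,2$ and distinct variables $r,p_0,q_0,p_1,q_1,\dots$. Put
\[
\lambda=\hat K_1r,\quad
\sigma=\hat K_2\langle\lambda\rangle\Box(\lambda\to K_2\lambda),\quad
\kappa=K_1\sigma,\quad
\gamma=\neg\lambda\wedge\Box(\sigma\to\intr(\Box\neg\kappa)).
\]

\begin{proposition}
Under these assumptions, $\gamma\to\intr([\psi]\neg\kappa)$ is valid in all topo-models for every $\psi\in\cL_{\PAL}$, but $\gamma\to\intr(\Box\neg\kappa)$ is not. By Theorem~\ref{thm:main} and (DR5), the latter formula is nevertheless a theorem of $\APAL$.
\end{proposition}

\begin{proof}
Write $\br{\phi}^W$ for $\br{\phi}^{\theta|_W}$. We use two consequences of the proof of Proposition~\ref{prop:sound}. First, every $\Box$-free formula is equivalent to one in $\cL_{\EL}$: eliminate innermost announcements by (R1)--(R5). Second, two successive $\Box$-free announcements have the same effect as a single one, as computed for (R6).

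\medskip\noindent\textbf{The premises are valid.}
For open $W\subseteq\Dom(\theta)$, the set $L(W)=\br{\lambda}^W$ is open. By the form of $\sigma$,
\begin{equation}\label{eq:dep}
\text{for $w\in W$, whether $w\in\br{\sigma}^W$ depends only on $\theta(w)(2)$ and $L(W)$.}
\end{equation}
We may assume $\psi\in\cL_{\EL}$. Let $U=\Int\br{\psi}^\theta$ and $S=\br{\kappa}^U$. Suppose that $(x,\theta)$ satisfies $\gamma$ but not $\intr([\psi]\neg\kappa)$. Then every open neighbourhood of $x$ meets $S$.

Let $N$ be the set of points that agree with $x$, under $\theta$, on $\lambda$ and on all subformulas $K_i\chi$ of $\psi$. It is open and is defined by a $\Box$-free formula $\nu$. Obtain $\psi_0$ from $\psi$ by replacing each outermost $K_i\chi$ by its truth value at $x$. Announcing $\nu\vee\langle\psi\rangle\lambda$ restricts $\theta$ to $U'=N\cup L(U)$. Since $N$ is open, induction on $\psi$ gives $N\cap\br{\psi_0}^{U'}=N\cap\br{\psi}^\theta$.

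No point of $N$ has an $r$-point in its neighbourhood for agent 1, whereas every point of $L(U)$ has one that lies in $L(U)$. So $N$ and $L(U)$ are disjoint, and $L(U')=L(U)$. A further announcement of $\psi_0\vee\lambda$ therefore restricts $U'$ to $W=(N\cap U)\cup L(U)$, and likewise $L(W)=L(U)$. As $W\subseteq U$, \eqref{eq:dep} yields
\[
S\cap N\subseteq\br{\kappa}^W\subseteq\br{\Diamond\kappa}^{U'}.
\]
Hence $\intr(\Box\neg\kappa)$ fails at $(x,\theta|_{U'})$. But $\theta(x)(2)$ meets $S\subseteq\br{\sigma}^U$, so $\sigma$ holds at $(x,\theta|_{U'})$ by \eqref{eq:dep}. This contradicts $(x,\theta)\models\gamma$.

\medskip\noindent\textbf{A model.}
Let $Y=\omega\cup\{\infty\}$ be the one-point compactification of the discrete space $\omega$. Let $J=\omega\cup\{*\}$, and let $f:\omega\to\omega$ take every value infinitely often. The space $X$ is the topological sum of two parts.
\begin{itemize}
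\item The \emph{triples} $(y,j,c)\in Y\times J\times\mathcal P(\omega)$ such that $j=*$, or $j\in c$, or $y=f(j)$. They form an open subspace of the product, whose last two factors are taken discrete.
\item Isolated points, grouped in \emph{pairs} $P^e_{jk}=\{a^e_{jk},b^e_{jk}\}$ with $j\in J$ and $k\in\omega$. The pair with $e=0$ always exists. The pair with $e=1$ exists exactly when $j\ne*$ and $k\ne f(j)$.
\end{itemize}
We give $\theta$ by partitions of $X$ into open classes. The classes of agent 1 are the pairs and, for each $c$, the set of triples ending in $c$. The classes of agent 2 are the singletons $\{b^e_{jk}\}$ and, for each $j$, the \emph{row} $j$, which consists of all $(y,j,c)$ and all $a^e_{jk}$. Any other agent has the classes of agent 1. Let $\Phi$ consist of the restrictions of $\theta$. The variable $r$ holds exactly at the $b$-points, $q_k$ exactly at the triples $(k,j,c)$ and on the pairs $P^e_{jk}$, and $p_j$ exactly on the pairs $P^1_{jk}$. Other variables hold nowhere. We need two facts.

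\smallskip
(A) \emph{If $W$ is open, a triple $(y,j,c)\in W$ lies in $\br{\sigma}^W$ iff $W$ includes exactly one pair $P^e_{jk}$ with this $j$.}

Indeed, announcing $\lambda$ reduces row $j$ to the $a$-points of the included pairs. If there are none, $\sigma$ fails. If there is one, $\Box(\lambda\to K_2\lambda)$ holds there trivially. If $a,a'$ are any two of them, some literal $l$ is true on the pair of $a$ and false on that of $a'$. After announcing $\neg r\vee l$, the formula $\lambda$ is true at $a$ and false at $a'$. So $\Box(\lambda\to K_2\lambda)$ fails at $a$.

\smallskip
For $m\in\omega$ define $h_m:X\to X$ as follows. In a triple $(y,j,c)$, remove $m$ from $c$, and change $j$ to $*$ if $j=m$. Send $a^e_{mk},b^e_{mk}$ to $a^0_{*k},b^0_{*k}$, and fix the points of all other pairs.

\smallskip
(B) \emph{The truth set under $\theta$ of a $\Box$-free formula is a union of fibres of $h_m$, for all but finitely many $m$.}

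Indeed, $h_m$ is continuous and open, and preserves all variables except $p_m$. It maps each class of each agent onto the intersection of a class of that agent with $h_m(X)$. For row $m$, this uses that $(y,*,c)$ with $m\notin c$ is the image of $(y,m,c\cup\{m\})$. Induction now gives $\br{\chi}^\theta=h_m^{-1}\br{\chi}^{h_m(X)}$ for all $\chi\in\cL_{\EL}$ not containing $p_m$.

\medskip\noindent\textbf{The conclusion fails.}
Let $x_y=(y,*,\emptyset)$ and $w_m=(f(m),m,\emptyset)$. Together these points form one class of agent 1. Announcing $q_n$ leaves in this class only $x_n$ and the $w_m$ with $f(m)=n$, and by (A) they all satisfy $\sigma$. So $(x_n,\theta)\models\Diamond\kappa$ for all $n\in\omega$, and $\intr(\Box\neg\kappa)$ fails at $(x_\infty,\theta)$.

It remains to check $\gamma$ at $(x_\infty,\theta)$. Clearly $\lambda$ fails there. Let $U$ result from a $\Box$-free announcement, with $x_\infty\in\br{\sigma}^U$. By (A), $U$ includes $P^0_{*k}$ for exactly one $k$. We claim that $\Box\neg\kappa$ holds under $\theta|_U$ throughout $U\cap\{x_y\mid y\ne k\}$, which is an open neighbourhood of $x_\infty$.

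Otherwise a further $\Box$-free announcement gives an open $W\subseteq U$ with $x_y\in\br{\kappa}^W$ for some $y\ne k$. By (A), $P^0_{*k}\subseteq W$. Since $W$ is open, it contains $x_n$ for some $n\in\omega\setminus\{k\}$. By (B), choose $m$ with $f(m)=n$ such that $W$ is a union of fibres of $h_m$. Then $W$ contains $w_m$ and includes both $P^0_{mk}$ and $P^1_{mk}$. By (A), $w_m\notin\br{\sigma}^W$, which contradicts $x_y\in\br{K_1\sigma}^W$.
\end{proof}

\end{document}
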